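# When can the graph be learned efficiently? The complexity of bandwidth tuning in semi-supervised learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan and Sharma proposed learning the graph for semi-supervised learning from past problem instances. We determine the statistical and computational complexity of this task for the Gaussian kernel and the min-cut objective. Both are governed by the ratio $R\asymp\mathrm{diam}^2/\sigma_{\min}^2$, where $\sigma_{\min}$ is the smallest bandwidth allowed. On $n$ points the pseudodimension is $\Theta(\min\{n,R+\log n\})$, and an exactly optimal bandwidth can be found in time $\mathrm{poly}(n,2^R)$. No smoothness assumption is needed.

Conversely, the bandwidth can serve as the input to an arbitrary Boolean circuit. It is therefore NP-hard to do noticeably better than random guessing, even when some bandwidth is 99% accurate. If one-way functions exist, this hardness extends to learners that may use any predictor. Under the Exponential Time Hypothesis, tuning takes polynomial time exactly when $\sigma_{\min}=\Omega(\mathrm{diam}/\sqrt{\log n})$. We also show that two remedies proposed earlier, computing semi-bandit feedback sets and passing to nearest-neighbor graphs, do not have the guarantees claimed for them (the first unless P = NP).

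## 1 Introduction

A graph-based semi-supervised learner joins similar examples by heavy edges and extends a few known labels along them. Its accuracy depends on the edge weights. Balcan and Sharma [1] made the choice of weights a learning problem: given instances from one domain, select kernel parameters that will work well on the next instance.

For the Gaussian kernel and the min-cut objective, they showed that the loss can have exponentially many pieces as a function of the bandwidth, and that the pseudodimension is $\Theta(n)$. This led them to smoothness assumptions and to an algorithm that computes one piece at a time. Sharma and Jones [2] later proposed sparse graphs as another way to reduce the cost.

**Problem formulation**: An instance has labeled nodes $L$, unlabeled nodes $U$ and a metric $d$. The graph $G(\sigma)$ is complete, with weights $e^{-d(u,v)^2/\sigma^2}$. We label $U$ by a minimum cut between the two labeled classes [3], and the loss is the fraction of $U$ labeled wrongly. The learner seeks a bandwidth $\sigma\ge\sigma_{\min}$ of small expected loss. We call
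$$R=\frac{\max_{u,v}d(u,v)^2}{\sigma_{\min}^2\ln 2}$$
the *range* of the instance, so that all weights lie in $[2^{-R},1]$.

Can a good graph be learned in polynomial time? An exponential number of pieces rules out enumeration, but it says nothing about other algorithms, or about which bandwidths cause the difficulty. We show that the range decides the answer.

### 1.1 Our results

**Theorem 1.** *Consider instances with at most $n$ nodes and range at most $R\ge5$. Fix $\epsilon\in(0,1/4)$.*

1. *The pseudodimension of the losses is $\Theta(\min\{n,R+\log n\})$.*
2. *Each loss has at most $4n^62^R$ pieces. The best bandwidth for $T$ instances can be found in time $\mathrm{poly}(T,n,2^R)$.*
3. *It is NP-hard to distinguish a best average loss of at most $\epsilon$ from one of at least $1/2-\epsilon$. Under the Exponential Time Hypothesis (ETH), this cannot be done in time $2^{o(R)}\mathrm{poly}(n)$.*
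4. *If one-way functions exist, no polynomial-time learner can guarantee expected loss $1/2-\epsilon$ whenever some bandwidth has loss at most $\epsilon$. This holds whatever predictor the learner uses.*

Running times here count bit operations, for integer squared distances in the units of Section 2. Theorem 12 covers other inputs. The hard instances are Euclidean and contain only polynomially bounded integers.

**A threshold for efficient learning**: For bandwidths above $\mathrm{diam}/\sqrt{\log n}$, the number of instances needed drops from the $O(n/\epsilon^2)$ of [1] to $O(\log n/\epsilon^2)$. Learning then takes polynomial time for every distribution. Under ETH, no asymptotically smaller $\sigma_{\min}$ admits a polynomial-time tuning algorithm.

**Online learning**: Above the threshold, one random rescaling per instance suffices for an efficient algorithm whose regret depends only logarithmically on $n$ (Theorem 8). For unrestricted range, computing even the piece that contains a given bandwidth is NP-hard (Theorem 9). So the guarantee stated in [1] for the algorithm DynamicMinCut cannot hold unless P = NP.

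**Sparse graphs**: Deleting edges can make learning much harder. At constant range, complete graphs have pseudodimension $\Theta(\log n)$, while mutual 4-nearest-neighbor graphs have pseudodimension $\Omega(\sqrt n)$ (Theorem 15). This refutes the bound $O(K+\log n)$ for $K$ neighbors in [2, Theorem 4.1].

**Key challenges**: A large Gaussian weight cannot be tuned independently of how it varies with $\sigma$, and a cut can only reward agreement between nodes. Within these limits we must extract $k$ bits from $\sigma$ using range only $O(k)$. We must also prevent bandwidths that encode no bit string from achieving a small loss.

Our results concern the min-cut objective. We do not settle the corresponding questions for the harmonic objective, and our hard instances have high dimension.

### 1.2 Related work

*Data-driven design*: Later work on graph-based learning bounds the pseudodimension for several metrics [4] and for parameters of the labeling algorithm [5]. It also gives regret bounds for a cost-sensitive variant [6]. The closest computational results are due to Sharma [7], who proves NP-hardness of tuning other scalar parameters, including a linkage exponent and the Lasso penalty. Those two results concern attaining zero loss. Ours has an additive gap near $1/2$ and extends to improper learning.

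*Parametric cuts*: Carstensen [8] showed that minimum cuts with linearly varying capacities can have exponentially many breakpoints. When the capacities vary monotonically at the source and sink, the cuts are nested [9]. Our upper bound obtains nesting locally, by the standard uncrossing argument.

*Ingredients of the reductions*: The quadratic in Lemma 6 adapts the device of Pardalos and Vavasis [10] and Matsui [11], with variables doubled as in roof duality [12]. Simulating gates by geometrically decreasing capacities goes back to [13], and encoding implications by cuts to [14]. Deriving hardness of learning from pseudorandom functions is classical [15].

## 2 Notation and definitions

Put $\delta(u,v)=d(u,v)^2/(\sigma_{\min}^2\ln2)$ and $t=\sigma_{\min}^2/\sigma^2$. Then
$$w_t(u,v)=2^{-t\delta(u,v)},\qquad t\in(0,1],\qquad \delta\le R.$$
An instance is *integral* if $\delta$ takes integer values, and *Euclidean* if $d$ embeds in a Euclidean space.

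A *cut* is a set $S$ of nodes that contains every node labeled 1 and no node labeled 0. Its value $f_w(S)$ is the total weight of the edges leaving it. Writing $w(A,A')$ for the total weight between two disjoint sets,
$$f_w(S)+f_w(S')=f_w(S\cap S')+f_w(S\cup S')+2w(S\setminus S',S'\setminus S).\tag{1}$$
Minimum cuts are therefore closed under intersection, and the labeler returns the smallest one. Our lower bounds hold for any tie-breaking rule. A *piece* is a maximal interval of $t$, possibly a point, on which the labeling is constant.

Instances $I_1,\dots,I_k$ are *shattered* if there are thresholds $r_i$ such that the indicators $\mathbb I[\text{loss of }t\text{ on }I_i>r_i]$ take all $2^k$ patterns as $t$ varies. The *pseudodimension* is the largest such $k$.

We use the following known facts.

- **(F1)** A sum of $N$ real exponentials $\sum_i a_ie^{b_it}$ is identically zero or has fewer than $N$ real zeros (see [1]).
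- **(F2)** A symmetric matrix $\delta$ with zero diagonal consists of squared Euclidean distances if $u^\top\delta u\le0$ whenever $\sum_i u_i=0$ [16].
- **(F3)** For $[0,1]$-valued losses of pseudodimension $k$, empirical risk minimization on $O((k+\log(1/\beta))/\epsilon^2)$ instances has excess loss at most $\epsilon$ with probability $1-\beta$ [17]. Agnostically learning all Boolean functions on $k$ points requires $\Omega(k/\epsilon^2)$ examples, for $\epsilon$ and $\beta$ below an absolute constant [18].
- **(F4)** Any $N\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDN/p)^p$ sign patterns in $\{-,0,+\}^N$ [19].

## 3 New tools for cuts with Gaussian weights

We give two tools. The first limits how often a minimum cut can change. The second builds instances whose minimum cuts change in a prescribed way.

**Lemma 2.** *Partition the nodes into $\alpha$ groups, and suppose that $w(u,v)\ge\mu>0$ whenever $u$ and $v$ are in the same group. Let $\mathcal N(w)$ be the set of cuts of value less than $\min f_w+\mu$. Then:*

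1. *$|\mathcal N(w)|\le(n+1)^\alpha$.*
2. *$\mathcal N(w)$ contains every minimum cut of every $w'$ with $\|w-w'\|_1<\mu$.*
3. *$\mathcal N(w)$ can be listed with $O(n|\mathcal N(w)|)$ minimum cut computations.*

*Proof.* For $S,S'\in\mathcal N(w)$, equation (1) gives $w(S\setminus S',S'\setminus S)<\mu$. So no group meets both $S\setminus S'$ and $S'\setminus S$. The intersections of the members of $\mathcal N(w)$ with any one group thus form a chain, which has at most $n+1$ elements. This proves (1).

Let $S$ minimize $f_w$ and let $S'$ minimize $f_{w'}$. Then
$$f_w(S')-f_w(S)\le(f_w-f_{w'})(S')-(f_w-f_{w'})(S)\le\|w-w'\|_1,$$
which proves (2).

For (3), fix the labels one node at a time. Abandon a branch as soon as the best cut consistent with it lies outside $\mathcal N(w)$. Every surviving branch leads to a member of $\mathcal N(w)$. ∎

**Theorem 3.** *If the nodes can be partitioned into $\alpha$ groups with $\delta\le R$ inside each group, there are at most $n^4(n+1)^{2\alpha}2^R$ pieces. In particular, an instance of range at most $R$ has at most $4n^62^R$ pieces.*

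*Proof.* Every weight is continuous, nonincreasing in $t$, and lies in $[0,1]$. Hence the curve $t\mapsto w_t$ has $\ell_1$-length at most $\binom n2$. Split $(0,1]$ into at most $n^22^R$ intervals, on each of which this length is at most $2^{-R-1}$.

By Lemma 2 with $\mu=2^{-R}$, all minimum cuts on one interval belong to a list of at most $(n+1)^\alpha$ cuts. By (F1), the values of two listed cuts are either always equal or equal at fewer than $n^2/2$ points. Between these points the order of the listed values, including ties, is fixed, and so is the labeling. Each interval therefore contributes at most $n^2(n+1)^{2\alpha}$ pieces. ∎

The version with groups shows that a constant number of outliers or distant clusters costs only a polynomial factor.

For the lower bounds we first design an energy function and then realize it by distances.

**Definition 4.** A *cut program* $H_\lambda(s)$ has Boolean variables $s_v$ and a real parameter $\lambda$. Up to an additive function of $\lambda$ alone, it is a sum of terms
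$$2^j|s_u-s_v|\qquad\text{or}\qquad\pm2^j\lambda^rs_v,$$
where $j\ge0$ is an integer and $r\in\{0,1,2\}$. Terms may repeat. We call $s$ a *near-minimizer* if $H_\lambda(s)<\min H_\lambda+1$.

Cut programs are submodular in $s$. They can express $2^js_u(1-s_v)$ for $j\ge1$, because
$$2s_u(1-s_v)=|s_u-s_v|+s_u-s_v.\tag{2}$$

**Lemma 5.** *Let $H$ be a cut program with $m$ terms, let $v^*$ be one of its variables, and let $n\ge18m$. Let $B=2^b\ge\max\{n,128\}$, with $b$ an integer, be at least every coefficient $2^j$ of $H$. Put*
$$t_\lambda=1+\log_2(1-\lambda/B^7),\qquad0\le\lambda\le B.$$
*In time $\mathrm{poly}(n,b)$ one can construct an integral Euclidean instance with $n$ nodes and range at most $200b$ such that:*

1. *Each unlabeled node is a copy of a variable, and at least $n-18m$ of them are copies of $v^*$.*
2. *For every $\lambda\in[0,B]$, every minimum cut at $t_\lambda$ gives all copies of a variable the same label, and these labels form a near-minimizer of $H_\lambda$.*

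*Proof sketch.* Up to a common factor, an edge can be given weight $q^t$ for any power of two $q$. Two such edges to one class, opposed by an edge of weight $(2q)^t$ to the other class, have net effect $q^t(2-2^t)$. At $t=t_\lambda$ this is almost exactly linear in $\lambda$. Splitting variables into paths makes the heavy edges sparse, which allows a Euclidean embedding of small diameter. The full proof is in Appendix A.

The next program reads $k$ bits from $\lambda$. It has variables $x,y\in\{0,1\}^k$, and we call $(x,y)$ *consistent* if $y=\mathbf1-x$. Let $a_i=4^{i-1}$ and
$$X=\sum_ia_ix_i,\qquad Y=\sum_ia_i(1-y_i),\qquad\lambda(z)=\sum_ia_iz_i\quad(z\in\{0,1\}^k).$$
Define
$$Q_\lambda(x,y)=32(\lambda-X)(\lambda-Y)+16\sum_ia_i^2|x_i+y_i-1|.$$

**Lemma 6.** *$Q$ is a cut program with $O(k^2)$ terms and coefficients $2^{O(k)}$. For every real $\lambda$:*

1. *$Q_\lambda=32(\lambda-X)^2$ on consistent pairs, and $Q_\lambda\ge1$ on all other pairs.*
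2. *Replacing every $(x_i,y_i)=(1,1)$ by $(0,0)$ does not increase $Q_\lambda$.*

*In particular, $Q_{\lambda(z)}$ vanishes at $(z,\mathbf1-z)$ and is at least 1 elsewhere.*

*Proof.* On expanding, the products $x_iy_i$ cancel:
$$Q_\lambda=32\lambda^2-32\lambda(X+Y)+32\sum_{i\ne j}a_ia_jx_i(1-y_j)+16\sum_ia_i^2(x_i+1-y_i).\tag{3}$$
By equation (2), this is a cut program of the stated size.

On consistent pairs $X=Y$ and the last sum in the definition of $Q$ vanishes. Otherwise, let $i$ be the largest index with $x_i\ne1-y_i$. Then $|X-Y|\le\frac43a_i$. Since $(\lambda-X)(\lambda-Y)\ge-(X-Y)^2/4$,
$$Q_\lambda\ge\Big(16-\frac{128}9\Big)a_i^2\ge1.$$

For the second claim, note that the map $\phi(x,y)=(\mathbf1-y,\mathbf1-x)$ exchanges $X$ and $Y$ and preserves $Q_\lambda$. For $s=(x,y)$, it maps $s\wedge\phi(s)$ to $s\vee\phi(s)$. Submodularity gives
$$2Q_\lambda(s\wedge\phi(s))=Q_\lambda(s\wedge\phi(s))+Q_\lambda(s\vee\phi(s))\le2Q_\lambda(s).$$
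The vector $s\wedge\phi(s)$ is exactly the result of the stated replacement. ∎

## 4 Learning the graph

### 4.1 Any circuit may be computed

We consider circuits over the literals $z_i$ and $\neg z_i$, in which each gate is the AND or the OR of two distinct literals or earlier gates. Every Boolean circuit can be put in this form at a constant-factor cost.

**Theorem 7.** *There is an absolute constant $c$ with the following property. Let $C$ be a circuit with $k$ inputs and $\ell$ gates. Let $n\ge c(k^2+\ell)/\epsilon$ and $b\ge c(k+\ell+\log n)$ be integers, and define $B=2^b$ and $t_\lambda$ as in Lemma 5. In time $\mathrm{poly}(n,b)$ one can construct an integral Euclidean instance with $n$ nodes and range at most $200b$, in which at least a $1-\epsilon$ fraction of $U$ consists of designated output nodes, such that:*

1. *At $t_{\lambda(z)}$, all output nodes receive the label $C(z)$, for every $z\in\{0,1\}^k$.*
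2. *If $C$ is unsatisfiable, all output nodes receive the label 0 for every $t\in[t_B,1]$.*

The parameter $t_{\lambda(z)}$ depends only on $z$ and $b$. So one bandwidth supplies the same input to many different circuits.

*Proof.* Represent $z_i$ by $x_i$ and $\neg z_i$ by $y_i$. Introduce variables $g_1,\dots,g_\ell$ for the gates, in topological order. Let $p_j,p_j'$ be the inputs of gate $j$, and put $c_j=0$ for AND and $c_j=1$ for OR. The correct value of $g_j$ is the majority of $p_j,p'_j,c_j$. Define
$$F=\sum_{j=1}^\ell2^{\ell-j}\big(|g_j-p_j|+|g_j-p_j'|+|g_j-c_j|\big),$$
$$H_\lambda=\gamma Q_\lambda+\beta\sum_i(x_i+y_i)+F.$$
Here $\beta=2^{\ell+2}$, and $\gamma$ is the least power of two that is at least $(k+2)\beta$. Note that $0\le F<\beta$. Every near-minimizer has the following three properties.

*All gates are correct.* Correcting a wrong $g_j$ saves at least $2^{\ell-j}$ in its own term. It costs at most $\sum_{l>j}2^{\ell-l}=2^{\ell-j}-1$ in later terms, so it would lower $H_\lambda$ by at least 1.

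*No pair $(x_i,y_i)$ equals $(1,1)$.* Otherwise the replacement in Lemma 6 would lower $H_\lambda$ by more than $2\beta-\beta$.

*If $\lambda=\lambda(z)$, then $(x,y)=(z,\mathbf1-z)$.* This pair gives $H_\lambda<(k+1)\beta$, while every other pair gives $H_\lambda\ge\gamma$.

Apply Lemma 5 with $v^*$ the output variable, and designate its copies as output nodes. The program has $O(k^2+\ell)$ terms and coefficients $2^{O(k+\ell)}$, so the hypotheses hold for large $c$. We may also assume $B\ge4^{k+1}$, so that $\lambda(z)\le B/4$.

The first and third properties give (1). For (2), suppose that the output is 1 in some near-minimizer. By the second property, $(x,y)$ lies coordinatewise below a consistent pair. The circuit is monotone in $(x,y)$, so that pair satisfies $C$. ∎

### 4.2 Dispersion and online learning

#### 4.2.1 Dispersion of the loss functions

Theorem 3 lets us disperse the discontinuities with a single random number per instance. Fix a sequence of $T$ instances of range at most $R$. In round $i$, all values of $\delta$ are multiplied by an independent factor $\xi_i\in[1/2,1]$ with density at most $\kappa$. The learner chooses $t\in[\tau,1]$, for a fixed $\tau\in(0,1)$, and then sees the true labels.

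**Theorem 8.** *Let $G=\lceil4\kappa n^62^RT\ln(1/\tau)\rceil$. There is an algorithm that computes $G$ minimum cuts per round and has expected regret at most $\sqrt{(T/2)\ln G}+\ln G+2$.*

*Proof.* Divide $[\tau,1]$ into $G$ cells of equal length in $\ln t$, and run exponential weights on one point from each cell. The expected regret against these points is at most $\sqrt{(T/2)\ln G}$ [20].

The perturbation moves a breakpoint $t^*$ to $t^*/\xi_i$, and $\ln\xi_i$ has density at most $\kappa$. By Theorem 3, the loss in round $i$ is nonconstant on a given cell with probability at most $1/T$. The number $N$ of such rounds satisfies $\mathbb E e^N\le e^{e-1}$. Hence the expected maximum of $N$ over all cells is at most $\ln G+2$. This bounds the expected advantage of the best parameter over the best grid point. ∎

#### 4.2.2 Semi-bandit setting

The semi-bandit method of [1] needs the piece containing the bandwidth played. DynamicMinCut is stated to compute it in time polynomial in $n$ and in the cost of solving an exponential equation. For integral instances of polynomial range, these equations are polynomials of polynomial degree in $2^{-t}$, so that cost is polynomial.

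**Theorem 9.** *Given an integral Euclidean instance of range $\mathrm{poly}(n)$ and a bandwidth, it is NP-hard to compute the endpoints of the piece containing that bandwidth to within $2^{-\mathrm{poly}(n)}$.*

*Proof.* We build a program whose variables all stay at zero unless $\lambda$ encodes a satisfying assignment.

Take a 3-CNF formula with $k$ variables and $M$ clauses, each on three distinct variables. We may assume that $z=0$ does not satisfy it. Each clause has seven satisfying assignments to its variables. Each of these is expressed by setting three of the variables $x_i,y_i$, say $p_1,p_2,p_3$, to 1. For each such triple introduce a variable $r$ with cost
$$-2r+2\sum_{j=1}^3r(1-p_j).$$
The minimum over $r$ is $-2$ if $p_1=p_2=p_3=1$, and 0 otherwise.

Let $A_\lambda(s)$ be the sum of these $7M$ costs and $\gamma Q_\lambda+2M-1$, where $\gamma$ is the least power of two that is at least $12M+2$. By Lemma 6, $A_\lambda\ge1$ whenever $(x,y)$ is inconsistent. On a consistent pair, the minimum over the variables $r$ is
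$$32\gamma(\lambda-X)^2+2\cdot\#\{\text{violated clauses}\}-1.\tag{4}$$

Add a variable $g$, and put
$$H_\lambda(s,g)=A_\lambda(s)-(1-g)A_\lambda(0)+P\sum_vs_v(1-g).$$
Here $P\ge2$ is a power of two with $P\ge1+|A_\lambda(s)-A_\lambda(0)|$ for all $s$ and all $\lambda\in[0,2\cdot4^k]$. The function $A_\lambda(0)$ is a quadratic in $\lambda$ with integer coefficients. Writing them in binary makes $H$ a cut program of polynomial size. Apply Lemma 5 with $B\ge2\cdot4^k$ and $b$ polynomially bounded.

For $\lambda\in[0,2\cdot4^k]$ we have
$$H_\lambda(0,0)=0,\qquad H_\lambda(s,0)\ge1\ \ (s\ne0),\qquad H_\lambda(s,1)=A_\lambda(s).$$
So all of $U$ is labeled 0 whenever $\min A_\lambda\ge1$. By (4), this holds throughout $[4^k,2\cdot4^k]$. Query a bandwidth corresponding to this interval; one with $O(b)$ bits exists.

If the formula is unsatisfiable, then $\min A_\lambda\ge1$ for all $\lambda$, and the piece extends to $t=1$. If $z$ satisfies it, then $\min H_{\lambda(z)}\le-1$, so the zero vector is not a near-minimizer. The piece then ends no later than $t_{\lambda(z)}\le1-B^{-7}$. ∎

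### 4.3 Distributional setting

#### 4.3.1 Pseudodimension bounds

**Theorem 10.** *For instances with at most $n$ nodes and range at most $R\ge5$, the pseudodimension is $\Theta(\min\{n,R+\log n\})$. For $R\le\sqrt n$, the lower bound holds on Euclidean instances. For sufficiently large $n$ and $R$, every learner needs $\Omega(\min\{n,R\}/\epsilon^2)$ instances to reach excess loss $\epsilon$.*

*Proof.* If each loss has at most $K$ pieces, then $k$ instances produce at most $kK$ patterns. Shattering requires $2^k\le kK$, so $k=O(\log K)$. Theorem 3 gives $K\le4n^62^R$. Applying (F1) to all pairs of cuts gives $K\le n^24^n$. The lower bounds are proved in Appendix B. ∎

**Remark.** Points in $\mathbb R^D$ can be partitioned into $O_D((R/R')^{D/2})$ groups with $\delta\le R'$ inside each group, for any $R'\le R$. Taking $R'=R^{D/(D+2)}$ in Theorem 3 bounds the pseudodimension in dimension $D$ by $O_D(R^{D/(D+2)}\log n)$.

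The upper bound extends to the polynomial kernels that [1] uses to combine several similarity measures.

**Theorem 11.** *Suppose that every weight is a polynomial of degree at most $D$ in $p$ parameters, with values in $[2^{-R},1]$ on the parameter domain. Then the pseudodimension is $O(p(R+\log(nD)))$.*

*Proof.* Given $k\ge p$ instances, compare each weight with every multiple of $2^{-R}/n^2$ in $[0,1]$. This involves at most $kn^42^R$ polynomials. Two parameter vectors with the same signs give weights at $\ell_1$-distance less than $2^{-R}$ on each instance.

By Lemma 2, a sign pattern therefore leaves at most $n+1$ candidate cuts per instance. The signs of at most $kn^2$ further polynomials then determine all the labelings. By (F4), shattering requires $2^k\le(8eDkn^42^R/p)^{2p}$, which gives the bound. ∎

#### 4.3.2 Efficient algorithms and their limits

**Theorem 12.** *Consider $T$ instances of range at most $R$ in which all values of $\delta$ are multiples of $1/\Gamma$, for a positive integer $\Gamma$. A bandwidth of minimum average loss can be found in $\mathrm{poly}(T,n,2^R,\Gamma)$ bit operations. For arbitrary real distances, $\mathrm{poly}(T,n,2^R)$ operations suffice, given real arithmetic and an oracle for the values and zeros of exponential sums.*

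*Proof.* We may assume that $R$ is an integer. Put $\varsigma=2^{-t/\Gamma}$. Each weight is a monomial in $\varsigma$ of degree at most $\Gamma R$, and so is $\Gamma R$-Lipschitz on $[0,1]$.

Choose a rational grid in $[2^{-1/\Gamma},1]$ that comes within $2^{-R}/(n^2\Gamma R)$ of every point of this interval. For each instance, list $\mathcal N(w)$ at each grid point, with $\mu=2^{-R}$. By Lemma 2, the lists together contain every cut that is minimum for some $t$.

The difference between the values of two listed cuts is an integer polynomial in $\varsigma$ of degree at most $\Gamma R$. Isolate and sort the real roots of all nonzero differences. Determine the signs of the differences at these roots, between them, and at the endpoint $2^{-1/\Gamma}$. These are polynomial-time operations on real algebraic numbers. The signs determine all labelings, so we can return a point of smallest average loss.

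In the oracle model, use a grid in $t$ of mesh $2^{-R}/(n^2R)$ and obtain the zeros from the oracle. ∎

With (F3) and Theorem 10, this gives a polynomial-time learner for every distribution over integral instances of range $O(\log n)$. We now show that this range is the limit.

**Theorem 13.** *Fix $\epsilon\in(0,1/4)$. Given two integral Euclidean instances of polynomial range, it is NP-hard to distinguish between the following cases:*

- *some $t$ has average loss at most $\epsilon$;*
- *every $t\in(0,1]$ has average loss at least $1/2-\epsilon$.*

*Under ETH, no algorithm does so in time $2^{o(R)}\mathrm{poly}(n)$. Nor is there a polynomial-time algorithm for range at most $R(n)$, for any function with $R(n)/\log n\to\infty$.*

*Proof.* Apply Theorem 7 to a 3-CNF formula, and let every true label be 1. This is the first instance.

The second instance penalizes $t<t_B$. It has one unlabeled node $u$, with true label 1. Put $q=B^7/2$. Take two nodes labeled 1, with *bases* $B/2$ and $2q$, and two nodes labeled 0, each with base $q$. Place $u$ at the origin and these four nodes on distinct coordinate axes, with
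$$\delta(u,v)=8b-\log_2(\text{base of }v).$$
This instance is integral and Euclidean, and its range is at most $16b$. The node $u$ is labeled 1 exactly when
$$(B/2)^t>q^t(2-2^t).\tag{5}$$

At $t=t_\lambda$, the right side equals $\lambda q^{t-1}$. By estimate (6) in Appendix A, both $q^{t-1}$ and $(B/2)^{t-1}$ lie in $[0.9,1]$. So (5) holds for $\lambda\le B/4$, and the reverse strict inequality holds for $\lambda=B$. The function $t\ln(2q/B)+\ln(2-2^t)$ is concave, vanishes at 0 and is positive at $t_B$. Hence $u$ is labeled wrongly on all of $(0,t_B]$.

If $z$ satisfies the formula, both instances have loss at most $\epsilon$ at $t_{\lambda(z)}$. If the formula is unsatisfiable, the first has loss at least $1-\epsilon$ on $[t_B,1]$, and the second has loss 1 on $(0,t_B]$. This proves NP-hardness.

Under ETH there are constants $c_0,c_1>0$ such that formulas with $k$ variables and at most $c_1k$ clauses cannot be decided in time $O(2^{c_0k})$ [21]. For these formulas we may take $n=O(k^2)$ and $R=O(k)$, which excludes time $2^{o(R)}\mathrm{poly}(n)$.

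We may instead take $n=\lceil2^{\theta k}\rceil$ for any fixed $\theta\in(0,1)$. The range is still $O(k)=O(\theta^{-1}\log n)$, which is eventually below $R(n)$. A polynomial-time algorithm would then decide these formulas in time $2^{O(\theta k)}$ for every $\theta$, a contradiction. ∎

A learner might hope to avoid this hardness by predicting labels without choosing a bandwidth. The next theorem rules that out.

**Theorem 14.** *Assume that one-way functions exist, and fix $\epsilon\in(0,1/4)$ and $\theta>0$. Consider distributions over integral Euclidean instances with $n$ nodes and range at most $n^\theta$, for which one bandwidth has loss at most $\epsilon$ on every instance. No randomized polynomial-time algorithm, given fully labeled samples, labels a fresh instance with expected loss at most $1/2-\epsilon$ for all such distributions.*

*Proof.* One-way functions yield a pseudorandom function family $\Phi_z:\{0,1\}^k\to\{0,1\}$, with keys $z\in\{0,1\}^k$ [15, 22]. For $a\in\{0,1\}^k$, let $I_a$ be the instance that Theorem 7 builds from the circuit $z\mapsto\Phi_z(a)$. Use the same $n$ and $b$ for all $a$. Taking $n$ to be a large enough polynomial in $k$ makes the range at most $n^\theta$. The construction of $I_a$ does not use the key.

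For a key $z$, draw $a$ uniformly and give every unlabeled node of $I_a$ the true label $\Phi_z(a)$. The parameter $t_{\lambda(z)}$ has loss at most $\epsilon$ on all these instances.

Given oracle access to a function, we can generate such samples and run the learner. We then compare its prediction at a random unlabeled node of a fresh $I_a$ with the oracle's value at $a$. For $\Phi_z$ they agree with probability at least $1/2+\epsilon$. For a uniformly random function they agree with probability at most $1/2+\mathrm{poly}(k)2^{-k}$. This contradicts pseudorandomness. ∎

Theorems 3, 10, 12, 13 and 14 together prove Theorem 1.

## 5 Extension to nearest-neighbor graphs

The mutual $K$-nearest-neighbor graph of [2] keeps the Gaussian weight of a pair only if each node is among the $K$ nearest neighbors of the other. This deletes the edges that force nesting in Lemma 2.

**Theorem 15.** *For mutual 4-nearest-neighbor graphs on Euclidean instances of range at most 20, the pseudodimension is $\Omega(\sqrt n)$. Every learner needs $\Omega(\sqrt n/\epsilon^2)$ instances.*

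*Proof.* Put $\lambda=4^k(2-2^t)$. Every $\lambda(z)$ is attained at some $t\in(0,1]$. In (3), substitute
$$x_i(1-y_j)=\min\{x_i-p_{ij}:\ p_{ij}\in\{0,1\},\ p_{ij}\le x_i,\ p_{ij}\le y_j\}.$$
Minimizing $Q_\lambda$ becomes minimizing a linear function $\sum_v(c_v+c_v'2^t)s_v$ of $O(k^2)$ Boolean variables, under $O(k^2)$ constraints of the form $s_u\le s_v$.

We design edges with *bases*, where base $\beta$ will mean weight proportional to $\beta^t$. A *leaf* is a new labeled node with one designed edge. Let $\zeta>0$ be small.

- For a constraint $s_u\le s_v$, join a new copy of $u$ to a new copy of $v$. Attach a leaf labeled 0 to the first and a leaf labeled 1 to the second. All three edges have base 1. By equation (2), they cost $1+2s_u(1-s_v)$.
- For a term $c\beta^ts_v$ with $\beta\in\{1,2\}$, take a new copy of $v$. Attach a leaf labeled 0 with base $\beta e^{\zeta c}$ and a leaf labeled 1 with base $\beta$. Up to a constant, they cost $\zeta tc\beta^ts_v+O(\zeta^2)$.
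- Add terms with $c=0$ until every variable has at least three copies. Join the copies of each variable in a cycle with edges of base 1.

There are $O(k^2)$ nodes, and each copy has exactly four designed neighbors. For small $\zeta$ all bases lie in $[1/2,4]$. Set $\delta=18-\log_2(\text{base})\in[16,19]$ on designed edges, and $\delta=20$ on all other pairs.

Then $\delta=20(\mathbf1\mathbf1^\top-I)-A$, where $A$ is symmetric and nonnegative with row sums at most 16. So (F2) applies and the instance is Euclidean. The four nearest neighbors of a copy are its designed neighbors, and the nearest neighbor of a leaf is its copy. Hence the edges of the mutual 4-nearest-neighbor graph at unlabeled nodes are exactly the designed ones.

Up to a positive factor and an additive constant, the value of a cut is
$$\#\{\text{cut cycle edges}\}+2\,\#\{\text{violated constraints}\}+\zeta t\cdot(\text{linear function})+O(\zeta^2).$$
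For small enough $\zeta$, at each of the $2^k$ chosen values of $t$, a minimum cut makes the first two terms zero and then minimizes the linear function. By Lemma 6, it has $x=z$.

To form instance $i$, add $O(k^2)$ further copies of $x_i$ with $c=0$, so that they make up at least three quarters of $U$. Lemma 16 in Appendix B now gives both claims. ∎

The proof of [2, Theorem 4.1] locates a change in the label of a node by comparing only the edges at that node. A minimum cut can instead move a large set of nodes at once, and the bandwidth at which this happens depends on the whole boundary of that set.

# Appendix

## A Realizing cut programs

*Proof of Lemma 5.* We assign a base to every pair of nodes, and then choose distances so that the weights are proportional to $(\text{base})^t$. Write $\eta=B^{-7}$ and $t=t_\lambda$. Then $2-2^t=2\eta\lambda$ and $0\le1-t\le2B^{-6}$. In particular $t\ge1/2$, and
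$$0\le1-q^{t-1}\le30B^{-6}\ln B\qquad(1\le q\le B^{15}).\tag{6}$$

*Terms.* For a term $c|s_u-s_v|$, create an edge of base $q=c$ between $u$ and $v$.

For a term $\pm c\lambda^rs_v$, put $q=c/(2\eta)^r$ and expand $\pm q^t(2-2^t)^r$ into $3^r$ summands of the form $\pm\beta^t$, with $\beta\in\{q,2q,4q\}$. For each positive summand, join $v$ to a new node labeled 0 by an edge of base $\beta$. For each negative summand, do the same with a new node labeled 1. Up to a quantity independent of $s$, these edges cost
$$\pm q^t(2-2^t)^rs_v=\pm c\lambda^rs_v\cdot q^{t-1}.$$
So every term of $H_\lambda$ is realized up to a factor $q^{t-1}$. All bases used are powers of two in $[1,B^{15}]$.

*Copies.* Give every end of an edge at a variable its own copy of that variable. This uses at most $18m$ nodes, counting the labeled ones. Add copies of $v^*$ until there are $n$ nodes. Join the copies of each variable in a path with edges of base $B^{36}$. Each node now has at most three designed edges. Give all remaining pairs base $B^{-6}$.

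*Distances.* For distinct nodes, set $\delta=194b-\log_2(\text{base})$. These values are integers in $[158b,200b]$, and
$$w_t=2^{-194bt}(\text{base})^t.$$
We have $\delta=200b(\mathbf1\mathbf1^\top-I)-A$, where $A$ is symmetric and each row has at most three nonzero entries, all in $[0,42b]$. Thus $\|A\|\le126b$. If $\sum_iu_i=0$, then $u^\top\delta u\le-74b\|u\|^2$. By (F2), the instance is Euclidean.

*Minimum cuts.* Drop the common factor $2^{-194bt}$. A path edge weighs at least $B^{18}$, while all other pairs together weigh less than $n^2B^{15}\le B^{17}$. Labeling all copies 0 cuts no path edge, so no minimum cut does either.

Now consider the cuts that keep every path whole, which correspond to the assignments $s$. The pairs of base $B^{-6}$ contribute at most $n^2B^{-3}\le1/B$. There are at most $B$ terms, each of absolute value at most $B^3$. By (6), the value of the cut differs from $H_\lambda(s)$, plus a quantity independent of $s$, by at most
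$$\frac1B+\frac{30\ln B}{B^2}<\frac12.$$
Hence every minimum cut is a near-minimizer. ∎

## B Distributional lower bounds

**Lemma 16.** *Let $I_1,\dots,I_k$ be instances in each of which the same fraction $\theta\ge3/4$ of the unlabeled nodes is marked. Suppose that for each $z\in\{0,1\}^k$, some parameter gives the label $z_i$ to all marked nodes of $I_i$, for every $i$. Then the pseudodimension is at least $k$, and every learner needs $\Omega(k/\epsilon^2)$ instances.*

*Proof.* Let all true labels be 1. The loss on $I_i$ is at most $1/4$ when $z_i=1$ and at least $3/4$ when $z_i=0$. So the instances are shattered.

Next, take any distribution of pairs $(i,y)\in\{1,\dots,k\}\times\{0,1\}$. Turn a sample into the instance $I_i$, with true label $y$ on the marked nodes and independent uniform labels on the rest of $U$. Any predictor has expected loss $(1-\theta)/2+\theta e$, where $e$ is its probability of error on a random marked node. The parameters realize every Boolean function of $i$. A learner with excess loss $\epsilon$ therefore learns these functions with excess error $4\epsilon/3$, and (F3) applies. ∎

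*Proof of the lower bounds in Theorem 10.* We give three constructions.

*Euclidean instances: $\Omega(\min\{R,\sqrt n\})$.* Apply Lemma 5 to the program $Q$ with $v^*=x_i$, once for each $i$. Use the same $b=O(k)$ and the same number $O(k^2)$ of nodes each time, with enough added copies of $x_i$ to form three quarters of $U$. Mark these copies. By Lemma 6, they receive the label $z_i$ at $t_{\lambda(z)}$. Now apply Lemma 16.

*General metrics: $\Omega(\min\{R,n\})$.* Collect like terms in $Q$. Each variable then has one constant and one linear coefficient, both integers of absolute value $2^{O(k)}$, and each pair of variables has at most one term.

Repeat the construction of Appendix A with $b=O(k)$ and a single node for each variable. This uses at most $10k$ nodes. For instance $i$, attach a path of $30k$ marked copies to $x_i$, with edges of base $B^{36}$.

The analysis of minimum cuts is unchanged, since it used neither the degree bound nor the fact that the bases were powers of two. All values of $\delta$ lie in $[158b,200b]$, so $\sqrt\delta$ satisfies the triangle inequality. Lemma 16 applies with $O(k)$ nodes and range $O(k)$.

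*Constant range: $\Omega(\log n)$.* We use the oscillating labels of [1], on the real line with $\delta$ the squared distance. Let $N=2^{k+1}$. Place $2M$ nodes labeled 0 at the point 0, and $M$ nodes labeled 1 at the point 2. For $j=1,\dots,N$, place an unlabeled node at
$$p_j=1+\frac1{4\tau_j},\qquad\text{where }\tau_j=\frac12+\frac j{2N}.$$
Its weight to class 1 minus its weight to class 0 is $M2^{-tp_j^2}(2^{t/\tau_j}-2)$.

For $0\le h<2^k$, take $t=\frac12+\frac{4h+1}{4N}$. This is at distance at least $1/(4N)$ from every $\tau_j$, so the difference above has absolute value $\Omega(M/N)$. For a suitable $M=O(N^2)$ it exceeds $N$, which bounds the weight to the other unlabeled nodes. Hence exactly the first $2h$ unlabeled nodes receive the label 1.

Passing from $h-1$ to $h$ changes two labels. By choosing the true labels of those two nodes, we can make the number of errors change by $-2$, $0$ or $2$. In instance $i$, choose them so that the number of errors is a constant plus twice the $i$-th bit of $h$. These $k$ instances are shattered, and they have $O(4^k)$ nodes. All inequalities are strict, so coincident points can be separated slightly, leaving the range below 5.

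The second and third constructions give $\Omega(\min\{n,R+\log n\})$. The first and third give the Euclidean statement. ∎
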